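\documentclass{amsart}
\usepackage{amsthm,amssymb,amsmath,hyperref}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\embed}{\boldsymbol{\psi}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title[Swapping one row]{Swapping one row: A short proof of the Laplace-HDC similarity theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper gives a short proof of the theorem of Pourmand, Whiting, Aghasi, and Marshall on the mean and variance of the similarity of two binary hyperdimensional encodings. We replace their second moment calculation by one symmetry: the swap of a single row between two independent copies of the hypervector matrix. The argument never examines which pairs of coordinates are dependent. It also yields a stronger variance bound, which is the same for every family of permutations and is attained.
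\end{abstract}
\maketitle

\section{Introduction}
In binary hyperdimensional computing (HDC), a data point is stored as a long vector of signs, and two data points are compared through the inner product of their vectors \cite{Kanerva,Thomas}. The vectors are assembled from a small stock of random hypervectors by permuting and multiplying entries. The inner product is therefore random. Its mean identifies the kernel that the encoding represents, and its variance indicates how long the vectors need to be.

\subsection{Motivation} \label{sec:motivation}
Our starting point is the work of Pourmand \emph{et al.} \cite{PWAM}, who analyze the binding of the correlated hypervectors of Yu \emph{et al.} \cite{Yu}. Their main result \cite[Theorem 1.1]{PWAM}, on which the Laplace-HDC method rests, identifies the mean as a product kernel and bounds the variance. For the variance, they expand the second moment over pairs of coordinates and split the pairs according to the support of an auxiliary matrix. They then establish independence off this support, estimate the two sums, and subtract the squared mean.

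A second route is available from the variance drop lemma of Madiman and Barron \cite[Lemma 2]{MB}. It states that if each of several independent variables is an argument of at most $d$ of the square-integrable functions $Z_1,\ldots,Z_N$, then $\Var (\sum_j Z_j) \le d \sum_j \Var (Z_j)$. This lemma implies the sharper variance bound in Theorem \ref{thm:main} below, but its proof in \cite{MB} goes through the ANOVA decomposition.

The present paper uses a feature of binding that neither route exploits: \emph{a product of signs is reversed by reversing any one factor}. If a coordinate has opposite signs in two independent samples, then swapping one suitable row of the samples reverses both signs, while the full inner product moves by a bounded amount. The variance bound follows from this in one line.

The devices involved are classical. Swapping two independent samples where they disagree is the idea behind disagreement percolation \cite{vdB}. Acting at the first available place to obtain an involution is familiar from lattice path counting \cite{GV}. The symmetrization in \eqref{eq:key} is the basic identity of Stein's method of exchangeable pairs; see Chatterjee \cite[equation (6)]{Chatterjee}. Our contribution is the proof of the variance bound that results from combining them. The mean is computed as in \cite{PWAM}, written here in coordinates.

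\subsection{Preliminaries and Notation}
We keep the notation of \cite{PWAM}. Entries of vectors and matrices are written $\bs{v}(j)$ and $\bs{A}(j,k)$, the symbol $\odot$ stands for entrywise multiplication, and $\|\bs{A}\|_0$ counts the nonzero entries of $\bs{A}$. Data points belong to $\{1,\ldots,m\}^d$, and $N \ge d$ is the hyperdimension.

\subsection{Defining the Encoding} \label{sec:encoding}
Take hypervectors $\bs{v}_1,\ldots,\bs{v}_m \in \{-1,+1\}^N$ and a family $\mathcal{P} = \{\bPi_1,\ldots,\bPi_d\}$ of $N \times N$ permutation matrices. A data point $\bx$ is encoded as
$$
\embed_{\bx} = \bigodot_{i=1}^d \bPi_i \bs{v}_{\bx(i)}.
$$
Let $\pi_i$ be the permutation for which $(\bPi_i \bs{v})(j) = \bs{v}(\pi_i(j))$.

\begin{assumption}[Trace-orthogonality] \label{as:trace}
We have $\Tr(\bPi_i^\top \bPi_{i'}) = 0$ whenever $i \ne i'$.
\end{assumption}

This trace counts the $j$ with $\pi_i(j) = \pi_{i'}(j)$. The assumption thus says that $\pi_1(j),\ldots,\pi_d(j)$ are distinct for each $j$.

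\subsection{Sampling the Hypervectors} \label{sec:hypervectors}
The hypervectors are drawn as in \cite{PWAM,Yu}, starting from an affinity kernel $\bK \in [-1,1]^{m \times m}$. The range $[-1,1]$ is implicit in \cite{PWAM}, and is forced because the entries of $\bK$ are to be expectations of signs.

\begin{assumption}[Admissibility] \label{as:kernel}
The diagonal entries of $\bK$ equal $1$, and the matrix $\bs{W}$ with entries $\sin(\frac{\pi}{2}\bK(a,b))$ is symmetric positive semi-definite.
\end{assumption}

Factor $\bs{W} = \bs{U}^\top \bs{U}$ with $\bs{U} \in \mathbb{R}^{m \times m}$, and draw $\bs{G} \in \mathbb{R}^{N \times m}$ with i.i.d.\ standard Gaussian entries. The hypervectors $\bs{v}_1,\ldots,\bs{v}_m$ are the columns of
$$
\bV = \sign(\bs{G}\bs{U}), \qquad \text{where} \quad \sign(0) = +1.
$$
The rows of $\bV$ are i.i.d. The only other fact we need is a form of Grothendieck's identity, and we include its standard random hyperplane proof \cite{GW}.

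\begin{lemma} \label{lem:sign}
For every row $r$ and all $a,b$, we have $\E\, \bV(r,a)\bV(r,b) = \bK(a,b)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:sign}]
Columns $a$ and $b$ of $\bs{U}$ are unit vectors at angle $\theta = \frac{\pi}{2}(1-\bK(a,b))$. The cases $\theta = 0,\pi$ are immediate. Otherwise, the projection of row $r$ of $\bs{G}$ onto their plane has a uniform direction, and the two signs differ on two arcs of length $\theta$. The expectation is thus $1 - 2\theta/\pi = \bK(a,b)$.
\end{proof}

\subsection{Main Analytic Result}
We can now state the theorem of \cite{PWAM}, with a sharper estimate inserted into its variance bound.

\begin{theorem} \label{thm:main}
Suppose that Assumptions \ref{as:trace} and \ref{as:kernel} hold, and encode $\bx,\by \in \{1,\ldots,m\}^d$ as in \S \ref{sec:encoding} and \S \ref{sec:hypervectors}. Then
\begin{equation} \label{eq:mean}
S := \E \frac{\embed_{\bx}^\top \embed_{\by}}{N} = \prod_{i=1}^d \bK(\bx(i),\by(i)),
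\end{equation}
and
\begin{equation} \label{eq:var}
\Var\left( \frac{\embed_{\bx}^\top \embed_{\by}}{N} \right)
\le \frac{d}{N}(1-S^2)
\le \frac{2\gamma_{\mathcal{P}}}{N^2}(1-S),
\end{equation}
where $\gamma_{\mathcal{P}} = \big\| \sum_{i,i'=1}^d \bPi_i \bPi_{i'}^\top \big\|_0$.
\end{theorem}

Identity \eqref{eq:mean} and the inequality between the outer terms of \eqref{eq:var} make up \cite[Theorem 1.1]{PWAM}. See \S \ref{sec:proof} for the proof. The next two remarks concern the middle term.

\begin{remark}[Sharpness]
Consider the 1D-Block Cyclic family of \cite{PWAM}: the $N = dM$ coordinates form $M$ blocks of length $d$, and $\bPi_i$ rotates every block by $i$. If $\bx$ and $\by$ are constant vectors, then $\embed_{\bx} \odot \embed_{\by}$ is constant on each block, and the blocks are independent. The similarity is then an average of $M$ independent signs of mean $S$, so its variance is exactly $d(1-S^2)/N$.
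\end{remark}

\begin{remark}[Size of the improvement]
For the cyclic shifts by $1,\ldots,d$, the bound of \cite[Corollary 1.1]{PWAM} is $(4d-2)(1-S)/N$, and \eqref{eq:var} gains a constant factor. For the cyclic shifts by $2,4,\ldots,2^d$ with $N \ge 2^{d+1}$, the differences $2^i - 2^{i'}$ with $i \ne i'$ are distinct and nonzero modulo $N$. In that case $\gamma_{\mathcal{P}} = (d^2-d+1)N$, and the gain is a factor of at least $d-1$.
\end{remark}

\section{Discussion}
This paper derives the variance bound for binding from two properties: each coordinate of $\embed_{\bx} \odot \embed_{\by}$ is a product of signs supplied by independent rows, and each row supplies $d$ coordinates. The way these sets of rows overlap, which $\gamma_{\mathcal{P}}$ records and which drives the proof in \cite{PWAM}, plays no role. We use $\gamma_{\mathcal{P}}$ only at the end, to recover the original statement.

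Pourmand \emph{et al.} \cite[\S 3]{PWAM} suggest that trace-orthogonality may be a stronger hypothesis than necessary. For the variance this is so: Remark \ref{rem:arbitrary} shows that the same swap gives the bound $d(1-S^2)/N$ for arbitrary permutations.

\appendix
\section{Proof of the Analytic Result}

\subsection{Proof of Theorem \ref{thm:main}} \label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $T = \embed_{\bx}^\top \embed_{\by} = Z_1 + \cdots + Z_N$, where
\begin{equation} \label{eq:product}
Z_j = \prod_{i=1}^d X_{j,i}, \qquad
X_{j,i} = \bV(\pi_i(j),\bx(i))\, \bV(\pi_i(j),\by(i)).
\end{equation}
The $d$ factors of $Z_j$ come from distinct rows of $\bV$, so they are independent. Lemma \ref{lem:sign} gives $\E Z_j = \prod_i \bK(\bx(i),\by(i))$ for every $j$, which proves \eqref{eq:mean}.

Now fix $j$, let $\bV'$ be an independent copy of $\bV$, and put $D = Z_j(\bV) - Z_j(\bV')$. Apply the following operation to the pair $(\bV,\bV')$.
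\begin{quote}
\emph{If $D \ne 0$, find the first $i$ with $X_{j,i}(\bV) \ne X_{j,i}(\bV')$, and swap row $\pi_i(j)$ between $\bV$ and $\bV'$. If $D = 0$, do nothing.}
\end{quote}
A swap reverses exactly one factor in each of the two products, so the operation sends $D$ to $-D$. The same factors disagree afterwards, so the operation is its own inverse. It only rearranges $2N$ i.i.d.\ rows, so each of the finitely many outcomes has the same probability as its image. Hence the distribution of $(\bV,\bV')$ is preserved, and $\E (DT) = -\E (D\widetilde{T})$, where $\widetilde{T}$ is the value of $T = T(\bV)$ after the operation.

Since row $r$ enters only the $d$ signs $Z_{\pi_1^{-1}(r)},\ldots,Z_{\pi_d^{-1}(r)}$, we have $|T - \widetilde{T}| \le 2d$. Therefore
\begin{equation} \label{eq:key}
\Cov(Z_j,T) = \E (DT) = \tfrac{1}{2}\, \E \big( D (T - \widetilde{T}) \big) \le d\, \E |D| = d(1-S^2).
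\end{equation}
The first and last equalities use the independence of $\bV$ and $\bV'$, the last through $|D| = 1 - Z_j(\bV) Z_j(\bV')$. Summing over $j$ gives $\Var(T) \le dN(1-S^2)$, which is the first inequality of \eqref{eq:var}.

The second inequality holds because $1 - S^2 \le 2(1-S)$ and, keeping only the terms with $i' = 1$ in a sum of nonnegative matrices,
\[
\gamma_{\mathcal{P}} \ge \Big\| \sum_{i=1}^d \bPi_i \bPi_1^\top \Big\|_0 = \Big\| \sum_{i=1}^d \bPi_i \Big\|_0 = dN. \qedhere
\]
\end{proof}

\begin{remark}[Arbitrary permutations] \label{rem:arbitrary}
If Assumption \ref{as:trace} fails, merge the factors in \eqref{eq:product} that come from a common row. Each $Z_j$ is again a product of signs from distinct rows, and each row enters at most $d$ of the $Z_j$. The same swap gives $\Cov(Z_j,T) \le d(1 - (\E Z_j)^2)$. With $S = \E T/N$ we have $\sum_j (\E Z_j)^2 \ge N S^2$, so the first inequality of \eqref{eq:var} remains true, although $S$ need no longer equal the product in \eqref{eq:mean}.
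\end{remark}

\end{document}
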